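# Exact Distributed Estimation of the State and Parameters of a Spatial Load from Contact Velocities and Wrenches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of agents carrying an unknown rigid body in three dimensions. Each agent knows only the wrench it applies and the linear velocity of its contact point. We assume exact data, ideal links on a connected graph, non-collinear contact points, a common frame, and known gravity. Under two explicit conditions on the motion, a randomized distributed algorithm returns the exact contact positions, mass, center of mass, inertia tensor, and twist, in finite time and with probability one. The conditions are also necessary: if either fails, not even a central observer measuring the whole pose can determine the inertial parameters. We then give an arbitrarily small probing signal which, added to any Lipschitz inputs, enforces the conditions for every load, initial state, and time window. With it, gravity and the orientations of the agents' fixed frames may be unknown. Finally, when two or more agents apply full wrenches and collinear contacts are allowed, the only load that no input can identify is an axisymmetric one held on its axis.

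## I. Introduction

In this paper we solve in three dimensions the estimation problem that Franchi, Petitti, and Rizzo [1] treated in the plane, leaving spatial objects for future work. A team must find where it holds an unknown load, how the load moves, and what its inertial parameters are. No agent measures a position, an attitude, an angular velocity, or an acceleration.

The planar method rests on the fact that the relative velocity of two contact points, turned by a right angle, gives the direction of the segment joining them. In space, that velocity only confines the segment to a plane. Moreover, the inertia becomes a tensor that turns with the unmeasured attitude. To our knowledge, the existing spatial methods all avoid these difficulties by measuring the rotation.

We show that such measurements add nothing to what can be identified. For non-collinear contacts, a common frame, known gravity, exact data, and ideal links, our algorithm has the following properties:

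- *(i)* with probability one, it succeeds on every motion for which a central observer of the whole pose could identify the load;
- *(ii)* its output is exact after a finite time;
- *(iii)* it prescribes no input, needs no initial guess, and differentiates no measurement;
- *(iv)* it runs on any connected graph, without prior knowledge of the team size;
- *(v)* once a spanning tree is available, the memory and work of an agent depend only on its number of neighbors.

Theorem 1 characterizes the motions in *(i)*, and Proposition 2 does the same in the planar setting of [1]. Theorem 2 uses a probing signal to produce such motions and to dispense with the common frame and the knowledge of gravity. Theorem 3 determines which grasps, collinear ones included, can be identified at all.

*Related works:* The observers in [1] converge asymptotically under sufficient excitation conditions, and they use a common frame. In space, Fan, Weng, and Murphey [2] give a decentralized method that measures linear velocity, angular velocity, acceleration, and wrench in each gripper frame. Marino and Pierri [3] avoid communication, but use position and orientation measurements and prescribed maneuvers. Dohmann et al. [4] obtain probabilistic error bounds from poses, twists, and accelerations, with local estimators whose dimension grows with the team. Zhang et al. [5] validate experimentally a method based on twists, their derivatives, and wrenches, assuming sufficiently rich data. Our gains over these works are the removal of all rotational sensing and a necessary and sufficient condition for success. We do not treat stochastic noise or measurements in rotating gripper frames, and we report no experiments.

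Several ingredients are known. The division into two phases and the use of rigidity come from [1]. Linearity in the inertial parameters is classical [6], and undetectable changes of inertia are studied for linkages in [7]. A changing rotation axis is a familiar requirement in kinematic calibration [8]. Reducing state observation to the estimation of initial values is the principle of [9]. Expanding squared distances into linear equations is standard in range-based localization [10], [11]. Inputs that distinguish all distinguishable states of an analytic system exist by [12]. Our explicit input uses the idea of true roughness [13], checked by the Fourier argument of [14].

## II. Model and Problem Statement

Vectors are expressed in an inertial frame, and $x^\times$ is the matrix with $x^\times y=x\times y$. The load has mass $m>0$. Its center of mass $C$ has position $p_C$ and velocity $v_C$. Its rotation since time $0$ is $R(t)\in SO(3)$, with $\dot R=\omega^\times R$ and $R(0)=I$.

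A vector is *body-fixed* if $y(t)=R(t)y(0)$. A point is body-fixed if it equals $p_C+y$ for such a vector; it need not lie inside the load. A symmetric matrix is body-fixed if $S(t)=R(t)S(0)R(t)^\top$. The inertia tensor $J(t)$ about $C$ is body-fixed and positive definite.

There are $n\ge2$ agents, acting at distinct body-fixed points $p_i=p_C+r_i$ with velocities $v_i$. As in [1], we set
$$p_G=\frac1n\sum_i p_i,\qquad z_i=p_i-p_G,\qquad z_C=p_G-p_C,$$
so that $r_i=z_i+z_C$. We write $v_G=\dot p_G$. Agent $i$ applies a force $f_i$ and a torque $\tau_i$, which may be zero. With $g$ the constant gravitational acceleration,
$$m\dot v_C=mg+\sum_i f_i,\tag{1}$$
$$\frac{d}{dt}(J\omega)=\sum_i(r_i\times f_i+\tau_i).\tag{2}$$
The wrenches are bounded and measurable on a window $[0,T]$, so $v_C$ and $\omega$ are Lipschitz there. Except in Section VII-B, the agents share the orientation of the inertial frame and know $g$.

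The communication graph is fixed, undirected, and connected, and clocks are synchronized. Links are *ideal*: they carry real-valued signals without error or delay. A spanning tree is built once by a standard protocol [15]. Let $\mathcal T_i$ be the set of tree neighbors of agent $i$. To sum local quantities $w_i$, agent $i$ sends to each $j\in\mathcal T_i$ the message
$$M_{i\to j}=w_i+\sum_{k\in\mathcal T_i\setminus\{j\}}M_{k\to i}.\tag{3}$$
By induction from the leaves, this is the sum over the agents on $i$'s side of the edge. Hence every agent obtains the total as $w_i+\sum_{k\in\mathcal T_i}M_{k\to i}$. We call this a *network sum*. Taking $w_i=1$ gives $n$.

**Problem.** *Agent $i$ knows only $v_i$, $f_i$, $\tau_i$, and its neighbors' messages. Make it compute the six quantities $m$, $J(t)$, $z_i(t)$, $z_C(t)$, $v_C(t)$, and $\omega(t)$. For a given number of neighbors, the number of scalars it stores, processes, and transmits must not depend on $n$.*

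We say that some data *determine* a quantity if all solutions of the model that produce those data agree on that quantity throughout the window. The solutions compared have the same $g$, but arbitrary loads, grasps, and initial states.

## III. Overview of the Algorithm and Main Theorem

The algorithm solves four linear equations in cascade, two kinematic and two dynamical. Each has the form $\Phi(t)\theta=\psi(t)$ on $[0,T]$, with $\Phi$ continuous and $\theta$ constant. We call the equation *regular* if $\Phi(t)\theta\equiv0$ forces $\theta=0$. Equivalently, $\int_0^T\Phi^\top\Phi\,dt$ is nonsingular, and then
$$\theta=\Big(\int_0^T\Phi^\top\Phi\,dt\Big)^{-1}\int_0^T\Phi^\top\psi\,dt.\tag{4}$$
The algorithm *succeeds* if all four equations are regular and the two vectors found from the first are independent. Each agent can check this.

The relevant conditions on the motion are the following.

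- **(E1)** No body-fixed point $p$ is in free fall, that is, satisfies $\ddot p=g$ almost everywhere on the window.
- **(E2)** There is no nonzero body-fixed symmetric matrix $S$ for which $S\omega$ is constant on the window.

**Theorem 1.** *In the model of Section II, suppose that the contact points are not all on one line. The following are equivalent.*

- *(a) Conditions (E1) and (E2) hold on $[0,T]$.*
- *(b) With probability one, the algorithm of Sections IV and V succeeds at time $T$.*
- *(c) The contact velocities and wrenches of all agents determine the six quantities.*
- *(d) The wrenches, together with $R(t)$ and all the positions $p_i(t)$, determine $m$ and $J$.*

*Whenever the algorithm succeeds, it solves the Problem exactly at time $T$ and at all later times.*

*Proof.* Sections IV and V prove that (a) implies (b), together with the exactness and the cost of the algorithm. The other implications are proved in the Appendix. ∎

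For a pick-and-place task the criterion is particularly simple.

**Corollary 1.** *In the setting of Theorem 1, let $g\neq0$ and let the load be at rest at times $0$ and $T$. Then (a)–(d) hold if and only if the body angular velocities $R(t)^\top\omega(t)$, $0\le t\le T$, span $\mathbb R^3$.*

*Proof.* A point in free fall cannot be at rest twice, so (E1) holds. Since $\omega(0)=0$, the vector $S\omega$ is constant exactly when $S(0)R^\top\omega\equiv0$. A nonzero symmetric $S(0)$ with this property exists exactly when the vectors $R^\top\omega$ do not span $\mathbb R^3$. ∎

## IV. Kinematic Phase

This phase builds a basis attached to the load from the velocities alone.

We say that the motion has a *fixed axis* if $R(t)b\equiv b$ for some $b\ne0$. Condition (E2) excludes this. Indeed, a fixed axis gives $\omega\times b\equiv0$. A body-fixed unit vector $u$ with $u(0)\perp b$ stays orthogonal to $b$, so $S=uu^\top$ satisfies $S\omega\equiv0$.

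### A. Estimation of two body-fixed vectors

Each agent draws two independent standard Gaussian weights $c_{i1},c_{i2}$. This is the only use of randomness. For $k=1,2$, define
$$y_k=\sum_i c_{ik}z_i,\qquad\text{so that}\qquad \dot y_k=\sum_i c_{ik}v_i-v_G\sum_i c_{ik}.\tag{5}$$
The vectors $y_k$ are body-fixed, and every agent obtains $v_G$, $\dot y_1$, and $\dot y_2$ from network sums.

Since the contacts are not collinear, some pair $z_i,z_j$ is independent. Thus $y_1(0)\times y_2(0)$ is a nonzero polynomial in the weights. It follows that $y_1,y_2$ are independent outside a null set of weights, which depends only on the grasp.

Write $y_k(t)=a_k+s_k(t)$, where $s_k(t)=\int_0^t\dot y_k$ is known and $a_k=y_k(0)$ is not. The products $y_k^\top y_l$ are constant, which gives
$$s_l^\top a_k+s_k^\top a_l=-s_k^\top s_l,\qquad 1\le k\le l\le2.\tag{6}$$
The equations with $k=l$ correspond to the distance constraint of [1]. Taken alone, they are not regular when one of the $y_k$ moves on a circle. Adding the mixed equation leaves a single obstruction.

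**Proposition 1.** *If $y_1$ and $y_2$ are independent, then (6) is regular if and only if the motion has no fixed axis.*

*Proof.* See the Appendix. ∎

**Result 1.** *Under (E2), with probability one, every agent obtains from (6) two independent body-fixed vectors $y_1(t)$ and $y_2(t)$.*

### B. Estimation of $z_i(t)$ and $\omega(t)$

Put $y_3=y_1\times y_2$ and $Y=[\,y_1\ y_2\ y_3\,]$. Then $Y(t)=R(t)Y(0)$ is invertible, and $\dot Y$ is known from (5) and the product rule. Therefore
$$\omega^\times=\dot YY^{-1}.\tag{7}$$
Every body-fixed vector has constant coordinates in this basis. Writing $z_i=Y\xi_i$, agent $i$ has the local equation
$$\dot Y\xi_i=v_i-v_G.\tag{8}$$
If $\dot Y\xi\equiv0$ with $\xi\ne0$, then $Y\xi$ is a fixed axis. So (8) is regular under (E2).

**Result 2.** *Under (E2), agent $i$ obtains $\omega(t)$ from (7) and $z_i(t)=Y(t)\xi_i$ from (8).*

## V. Dynamical Phase

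This phase uses the integrated forms of (1) and (2). In both equations $\Phi$ is known to all agents, and $\psi=\sum_i\psi_i$ with $\psi_i$ known to agent $i$. Hence (4) requires a single network sum of the constant vectors $\int_0^T\Phi^\top\psi_i\,dt$.

### A. Estimation of $m$, $z_C(t)$, and $v_C(t)$

Write $z_C=Y\xi_C$, so that $v_C=v_G-\dot Y\xi_C$. With $h=m\xi_C$ and $P=mv_C(0)$, integration of (1) gives
$$(v_G-gt)\,m-\dot Yh-P=\sum_i\int_0^t f_i.\tag{9}$$
This is linear in $(m,h,P)$. To check regularity, suppose that
$$(v_G-gt)\mu-\dot Y\eta-\pi\equiv0 .$$
If $\mu\ne0$, the body-fixed point $p_G-Y\eta/\mu$ has velocity $gt+\pi/\mu$, contrary to (E1). So $\mu=0$, and $Y\eta$ is affine in $t$. A vector polynomial of constant norm is constant, so $\pi=0$. As there is no fixed axis, $\eta=0$.

**Result 3.** *Under (E1) and (E2), equation (9) gives every agent $m$ and $\xi_C=h/m$, and hence $z_C(t)$ and $v_C(t)$.*

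### B. Estimation of $J(t)$

For a constant symmetric $3\times3$ matrix $H$, define
$$S_H=\operatorname{tr}(YHY^\top)I-YHY^\top.\tag{10}$$
On symmetric matrices, the map $\Sigma\mapsto\operatorname{tr}(\Sigma)I-\Sigma$ has the inverse $S\mapsto\frac12\operatorname{tr}(S)I-S$. Thus $H\mapsto S_H$ is a linear bijection onto the body-fixed symmetric matrices. Also,
$$y_k\times\dot y_l=(y_k^\top y_l)\omega-y_l\,y_k^\top\omega,\qquad\text{so}\qquad S_H\omega=\sum_{k,l=1}^3H_{kl}\,y_k\times\dot y_l .$$
Write $J=S_H$ and $L=J(0)\omega(0)$. Integration of (2) gives
$$\sum_{k,l=1}^3H_{kl}\,y_k\times\dot y_l-L=\sum_i\int_0^t\Big(\big(Y(\xi_i+\xi_C)\big)\times f_i+\tau_i\Big).\tag{11}$$
This is linear in $(H,L)$. A solution of the homogeneous equation makes $S_H\omega$ constant, so (E2) forces $H=0$ and then $L=0$.

**Result 4.** *Under (E1) and (E2), every agent obtains $J(t)$ from (10) and (11).*

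### C. Execution of all steps on one window

Each equation involves constants found from the earlier ones, and these become available only at time $T$. Running the steps one after another would require new excitation for each step. We avoid this, without recording the signals, by postponing the substitution of the constants.

Let $\sigma=(1,s_1,s_2,s_1\times s_2)\in\mathbb R^{10}$. The entries of $Y$ are linear combinations of those of $\sigma$, with coefficients depending only on $a_1,a_2$. Agent $i$ forms online the vector $x_i(t)\in\mathbb R^{153}$ that stacks
$$\sigma,\quad \sigma\otimes\dot\sigma,\quad (s_k^\top s_l)_{k\le l\le 2},\quad v_i,\quad v_G,\quad t,\quad \int_0^t\sigma\otimes f_i,\quad \int_0^t\tau_i,$$
and accumulates $X_i=\int_0^Tx_ix_i^\top dt$. None of these signals involves an unknown.

In (6), (8), (9), and (11), every entry of $\Phi$ and of agent $i$'s right-hand side is a linear combination of the entries of $x_i$. The coefficients are constants, fixed by $g$ and the solutions of the preceding equations. So at time $T$ agent $i$ reads from $X_i$, in order, all the integrals that it needs in (4). Afterwards, continuing to integrate (5) keeps $Y(t)$, and hence all the outputs, exact.

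**Result 5.** *All four equations are solved on the same window, with one matrix of fixed size per agent. The network sums consist of three initial constants, nine scalar signals, and sixteen constants at time $T$.*

*Remark 1.* If the links are slow, the agents can record the window and apply (3) to the records. The output is the same but arrives later. Memory then grows with the record, but still not with $n$.

## VI. Planar Loads, Measurement Errors, and Changing Parameters

In the planar model of [1], $g=0$ and both $\omega$ and $J$ are scalars. There the solvable cases are as follows.

**Proposition 2.** *In the planar model, with any $n\ge2$ distinct contact points, Theorem 1 holds for a planar version of the algorithm, with (a) replaced by: no body-fixed point has constant velocity, and $\omega$ is not constant.*

The next statement covers small sensor errors. It also allows (3) to be replaced by an approximate consensus protocol. With inexact data, $\omega$ is read from the skew-symmetric part of the right side of (7).

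**Proposition 3.** *Fix a motion and weights for which the algorithm succeeds. Suppose that the velocities, wrenches, and network sums used by the agents have errors of at most $\delta$, uniformly on the window. There are $\delta_0,c>0$, depending on the exact data and the weights, such that for $\delta\le\delta_0$ the algorithm succeeds and every output at time $T$ has error at most $c\delta$.*

Both proofs are in the Appendix.

Step changes of $m$, $C$, or $J$ are handled by restarting the algorithm on consecutive windows. The output is exact again at the end of the first window that contains no change and satisfies (E1) and (E2). The change does not have to be detected.

## VII. Observability by Probing

### A. A signal that works for every load

Choose $N$ scalar components of the agents' wrenches that together can produce every total wrench at every attitude. The six components of one agent will do. So will the nine force components of three non-collinear agents, in which case no torques are needed. Add to these components the continuous signal
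$$\rho(t)=\varepsilon\sum_{k\ge1}2^{-k/2}\sin(2^kt)\,\mathbf e_{k\bmod N},\tag{12}$$
where $\varepsilon>0$ and $\mathbf e_0,\dots,\mathbf e_{N-1}$ is the standard basis of $\mathbb R^N$. Its norm never exceeds $(1+\sqrt2)\varepsilon$.

We call a motion *probed* if the wrenches consist of this signal plus Lipschitz functions of time. The Lipschitz part may come from any bounded task controller that is Lipschitz in time and state, because the state is then Lipschitz on the window.

**Proposition 4.** *For every load, initial state, and $\varepsilon>0$, a probed motion has the following properties on every interval of positive length.*

1. *No body-fixed point has constant acceleration. In particular, (E1) holds.*
2. *Condition (E2) holds.*
3. *A polynomial in $(p_C,R)$ that vanishes along the motion vanishes on all of $\mathbb R^3\times SO(3)$.*

*Proof.* See the Appendix. ∎

### B. Unknown frames and unknown gravity

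Suppose now that agent $i$ knows only $Q_i^\top v_i$, $Q_i^\top f_i$, and $Q_i^\top\tau_i$, where $Q_i\in SO(3)$ is constant and unknown. Suppose also that $g$ is unknown.

Let $d_i(t)=\int_0^tQ_i^\top v_i$. For tree neighbors $i,j$, put $b=p_i(0)-p_j(0)$. The vector $b+Q_id_i-Q_jd_j$ has constant norm, and expanding its square gives
$$d_i^\top Xd_j+\alpha^\top d_i+\beta^\top d_j=\tfrac12\big(\|d_i\|^2+\|d_j\|^2\big),\tag{13}$$
with $X=Q_i^\top Q_j$, $\alpha=-Q_i^\top b$, and $\beta=Q_j^\top b$. We treat these as fifteen free unknowns.

The agents solve (13) on $[0,T/2]$ and compose the relative rotations along the tree, so that all can use the frame of its root. On $[T/2,T]$ they run the earlier algorithm, treating $mg$ in (9) as three further unknowns.

**Theorem 2.** *Let the contact points be non-collinear, the data exact, the links ideal, and the motion probed. Let $g$ and the constant orientations $Q_i$ be unknown. For every load, initial state, $\varepsilon>0$, and $T>0$, with probability one, this procedure gives each agent at time $T$ the exact six quantities and $g$, in its own frame. It meets the cost requirement of the Problem.*

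On a compact family of loads, finitely many frequencies suffice.

**Proposition 5.** *Fix $T$, $\varepsilon$, and a bounded task controller that is Lipschitz in time and in the measured velocities. Fix a compact set of loads, grasps, frames, gravity vectors, and initial states satisfying the assumptions of Theorem 2. Then the conclusion of Theorem 2 holds on this whole set for every sufficiently long truncation of (12).*

Both proofs are in the Appendix.

### C. Collinear contact points

We return to a common frame and known gravity, and allow collinear contacts. This includes every team of two agents. Call the grasp *axisymmetric* if a line through $C$ contains all the contact points and $J$ is invariant under rotations about that line.

**Theorem 3.** *Consider the model of Section II with any $n\ge2$.*

1. *If the grasp is axisymmetric, the contact velocities and wrenches do not determine $J$, whatever the input.*
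2. *Otherwise, for a motion probed through the six wrench components of agent 1, they determine the six quantities on every window.*
3. *For such a motion, if the contacts lie on a line that misses $C$, a variant of the algorithm solves the Problem exactly at any prescribed time $T>0$, with probability one.*

*Proof.* See the Appendix. ∎

When the contacts and $C$ are collinear but the grasp is not axisymmetric, we prove uniqueness only and give no algorithm.

## VIII. Conclusions

For a non-collinear grasp with a common frame and known gravity, contact velocities and wrenches identify a spatial load on exactly the same motions as full pose measurements and wrenches do. With exact data and ideal links, the estimation takes finite time, at a local cost independent of the team size. A small probing signal guarantees the required excitation and also calibrates fixed frames and gravity. We have not quantified the sensitivity constant in Proposition 3 or the number of frequencies in Proposition 5. Both would be needed to choose the amplitude and duration of the probe for a given sensor.

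## Appendix: Proofs of Propositions and Theorems

### Proof of Proposition 1

Put $Z=[\,y_1\ y_2\,]$. A pair $B=[\,b_1\ b_2\,]$ solves the homogeneous form of (6) exactly when $B^\top Z+Z^\top B$ is constant. If $b$ is a fixed axis, then $B=[\,b\ \ 0\,]$ is a nonzero solution.

Conversely, let $B\neq0$ be a solution. Multiply both $B$ and $Z$ on the right by the constant matrix $(Z^\top Z)^{-1/2}$. This preserves the condition, so we may assume that the body-fixed columns of $Z$ are orthonormal. Then $ZZ^\top=I-uu^\top$ for a unit vector $u(t)$.

The $2\times2$ matrix $M=B^\top Z$ has a constant symmetric part $M_0$. Hence
$$M(t)=M_0+\lambda(t)E,\qquad E=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
with $\lambda$ continuous. The matrix $B^\top B-MM^\top=B^\top uu^\top B$ has rank at most one, so
$$\det\big(B^\top B-(M_0+\lambda E)(M_0+\lambda E)^\top\big)=0 .$$
Since $EE^\top=I$, the left side is a monic quartic in $\lambda$ with constant coefficients. Thus $\lambda(t)$ takes at most four values and, being continuous, is constant. So the whole matrix $B^\top Z$ is constant.

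Let $b$ be a nonzero column of $B$. The vector $R(t)^\top b$ has constant norm and constant inner products with the two columns of $Z(0)$. It takes at most two values, so by continuity it equals $b$ throughout. Hence $b$ is a fixed axis. ∎

### Proof of Theorem 1

*(b) implies (c).* Fix weights for which the algorithm succeeds, and take any solution of the model with the same data. That solution satisfies the same equation (6), which is regular, so it has the same independent vectors $a_1,a_2$ and the same $Y$. It then satisfies the same equations (7), (8), (9), and (11), and so has the same six quantities. This also shows that a successful run is always exact.

*(c) implies (d).* The positions $p_i(t)$ give the velocities.

*(d) implies (a).* Suppose that (E2) fails for $S$. For small $\epsilon\neq0$, the tensor $J+\epsilon S$ is body-fixed and positive definite. It satisfies (2) with the same motion and wrenches, so $J$ is not determined. If the principal moments of $J$ obey the strict triangle inequalities, so do those of $J+\epsilon S$ for small $\epsilon$.

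Suppose that (E1) fails at the point $p$. Equations (1) and (2) are equivalent to the balance of linear momentum, and of angular momentum about the origin, under the contact wrenches and the weight. Attach a point mass $\mu>0$ at $p$ and keep the motion unchanged. The two momenta increase by $\mu\dot p$ and $\mu p\times\dot p$, whose derivatives are $\mu g$ and $p\times\mu g$. These are exactly the added weight and its moment. The heavier body therefore has the same $R(t)$ and $p_i(t)$ under the same wrenches, and $m$ is not determined. ∎

### Proof of Proposition 2

Use one weight per agent, so that $y_1\ne0$ almost surely. Put $Y=[\,y_1\ y_1^\perp\,]$, where $\perp$ is the rotation by a right angle, and keep only $k=l=1$ in (6).

If $b^\top y_1$ is constant with $b\ne0$, then $y_1$ stays in the intersection of a line and a circle. It is therefore constant, and $\omega\equiv0$. More generally, any constant nonzero body-fixed vector forces $\omega\equiv0$. So, under the stated conditions, (6) is regular and the proofs for (8) and (9) apply unchanged.

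Here $\omega=(y_1^\perp)^\top\dot y_1/\|a_1\|^2$. The left side of (11) becomes $J\omega-L$, which is regular exactly when $\omega$ is not constant. Section V-C applies with $\sigma=(1,s_1)$. The remaining implications are proved as for Theorem 1, with $S$ a scalar. ∎

### Proof of Proposition 3

The signals $x_i$ and the matrices $X_i$ are formed from bounded data by division by $n$ and by finitely many sums, products, and integrals over the window. Their errors are therefore $O(\delta)$.

The outputs are obtained from $X_i$ and $x_i(T)$ by finitely many rational operations and network sums. The denominators are the four determinants in (4), $\det Y(T)$, and $m$. All are nonzero at the exact data, so each operation is Lipschitz near those data. ∎

### Proof of Proposition 4

We first isolate the property of (12) that we use.

**Lemma 1.** *Let $A(t)$ be a Lipschitz matrix with $N$ columns on an interval of positive length. If $A\rho$ is Lipschitz there, then $A\equiv0$.*

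*Proof.* Fix an interior time $t_0$ and a row $\phi^\top$ of $A(t_0)$. We have
$$A(t_0)\big(\rho(t)-\rho(t_0)\big)=\big(A(t)\rho(t)-A(t_0)\rho(t_0)\big)-\big(A(t)-A(t_0)\big)\rho(t).$$
Hence $|\phi^\top(\rho(t)-\rho(t_0))|\le c|t-t_0|$ near $t_0$. Since $\rho$ is bounded on $\mathbb R$, this holds for all real $t$ after enlarging $c$.

Choose a complex Schwartz function $\chi$ such that $\int\chi(s)e^{\mathrm i\lambda s}ds$ equals $1$ at $\lambda=1$ and vanishes for $\lambda\notin(1/2,2)$. Integrating the uniformly convergent series term by term gives
$$\int\chi(s)\,\phi^\top\big(\rho(t_0+2^{-k}s)-\rho(t_0)\big)\,ds=\frac{\varepsilon}{2\mathrm i}\,2^{-k/2}e^{\mathrm i2^kt_0}\,\phi^\top\mathbf e_{k\bmod N}.$$
The left side is $O(2^{-k})$. Letting $k\to\infty$ in each residue class gives $\phi=0$. The endpoints follow by continuity. ∎

Let $\nu=(v_C,\omega)$. Along a probed motion, (1) and (2) give
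$$\dot\nu=\Gamma(t)\rho+\ell(t),$$
where $\Gamma$ and $\ell$ are Lipschitz and the $6\times N$ matrix $\Gamma$ has rank six. Applying Lemma 1 to $A\Gamma$ yields, on every interval of positive length,
$$A\ \text{and}\ A\dot\nu\ \text{Lipschitz}\quad\Longrightarrow\quad A\equiv0.\tag{14}$$

*Part 1.* The acceleration of the body-fixed point $p_C+y$ is $[\,I\ \ {-y^\times}\,]\dot\nu$ plus a Lipschitz term. By (14), it is not constant.

*Part 2.* If $S\omega$ is constant, then $S\dot\omega=-\omega\times S\omega$ is Lipschitz. By (14), $S=0$.

*Part 3.* Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. For a polynomial $q(p,R)$ and $j=1,2,3$, define the polynomials
$$D_jq=\tfrac{d}{ds}\big|_{s=0}\,q(p+se_j,R),\qquad D_{j+3}q=\tfrac{d}{ds}\big|_{s=0}\,q\big(p,\exp(se_j^\times)R\big).$$
Along the motion,
$$\ddot q=\sum_{j=1}^6\dot\nu_jD_jq+\sum_{j,k=1}^6\nu_j\nu_kD_kD_jq,$$
and the last sum is Lipschitz. If $q$ vanishes along the motion, (14) shows that every $D_jq$ does too. By induction, so do all iterated derivatives.

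Fix a time $t_0$ in the interval and $u,w\in\mathbb R^3$. The entire function
$$s\mapsto q\big(p_C(t_0)+su,\ \exp(sw^\times)R(t_0)\big)$$
has all its derivatives equal to zero at $s=0$, so it vanishes at $s=1$. Every pose is reached for some $u,w$. ∎

### Proof of Theorem 2

Take a solution $(X,\alpha,\beta)$ of the homogeneous form of (13). Substitute $d_i=Q_i^\top(p_i-p_i(0))$, and likewise for $j$. The left side becomes a function $q(p_i,p_j)$ that is affine in each argument. It is a polynomial in the pose and vanishes along the motion. By Proposition 4, it vanishes at every pose, and hence whenever $\|p_i-p_j\|=\|b\|$.

For each fixed $p_j$, the affine function $q(\cdot,p_j)$ thus vanishes on a sphere of positive radius, so it is zero. Therefore $X$, $\alpha$, and $\beta$ vanish. So (13) is regular and gives the relative orientations exactly.

On the second half of the window, Proposition 4 gives (E2). Thus (6), (8), and (11) are regular with probability one, and none of them involves $g$. The homogeneous form of the enlarged equation (9) is
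$$\mu v_G-\gamma t-\dot Y\eta-\pi\equiv0 .$$
If $\mu\neq0$, the point $p_G-Y\eta/\mu$ has constant acceleration, contrary to Proposition 4. If $\mu=0$, then $Y\eta$ is a polynomial of constant norm, hence constant. This gives $\eta=0$ and then $\gamma=\pi=0$. So $m$ and $mg$ are both recovered.

Each agent finally rotates the outputs into its own frame. The added cost is one problem of fixed size per tree edge. ∎

### Proof of Proposition 5

The preceding proof needs only the linear independence of three kinds of finite families of functions:

- for each tree edge, the entries of $d_i$, $d_j$, and $d_i\otimes d_j$, on $[0,T/2]$;
- the vector functions $v_G$, $\dot Re_k$, $e_k$, and $te_k$, for $k=1,2,3$, on $[T/2,T]$;
- the vector functions $e_k$ and $RS_lR^\top\omega$, where $S_1,\dots,S_6$ is a basis of the symmetric matrices, on $[T/2,T]$.

With the full signal (12), their Gram determinants are positive at every point of the compact set.

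The wrenches are bounded, so the closed-loop solutions exist and are uniformly bounded on $[0,T]$. By Gronwall's inequality, the determinants depend continuously on the parameters, the initial state, and the probe in the uniform norm. The truncations converge uniformly to $\rho$. By compactness, all the determinants remain positive for every sufficiently long truncation. ∎

### Proof of Theorem 3

*Part 1.* Let $u$ be a body-fixed unit vector along the axis, so that $J=\alpha(I-uu^\top)+\beta uu^\top$. Choose $0<\beta'<\beta$ and define
$$J'=\alpha(I-uu^\top)+\beta'uu^\top,\qquad \omega'=\omega+(\beta/\beta'-1)(u^\top\omega)u .$$
Then $J'\omega'=J\omega$ and $\dot u=\omega'\times u$. Thus $u$, $J'$, and all the $r_i$ are body-fixed for the rotation generated by $\omega'$. This gives a second solution with the same contact trajectories and wrenches, but a different inertia.

*Part 2.* Take a second solution with the same data, and mark its quantities with primes. Put $K=J^{-1}$. From (1) and (2),
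$$\dot v_i=\big[\,m^{-1}I-r_i^\times Kr_1^\times\quad\ -r_i^\times K\,\big]\rho+\text{a Lipschitz term}.$$
The same holds with primes. Lemma 1, applied to the difference, gives for all $i$
$$r_i^\times K=(r_i')^\times K',\qquad \Big(\frac1m-\frac1{m'}\Big)I=r_i^\times K\,(r_1-r_1')^\times.\tag{15}$$
The last product is singular, so $m=m'$. Since $n\ge2$, some $r_j$ is nonzero. The kernel of $r_j^\times K$ is a line, whereas a nonzero skew-symmetric $3\times3$ matrix has a two-dimensional range. Therefore $r_1'=r_1$.

For $i\ne1$, equality of the velocities gives $r_i'-r_1'=r_i-r_1+b_i$ with $b_i$ constant. Both differences have constant norm, so $b_i^\top(r_i-r_1)$ is constant. By part 3 of Proposition 4, $b_i=0$. Thus $r_i'=r_i$ for all $i$, and the two solutions agree on $z_i$, $z_C$, and $v_C$. Moreover,
$$r_i^\times(K'-K)=0,\qquad(\omega'-\omega)\times r_i=0\qquad\text{for all }i.$$
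If two of the $r_i$ are independent, then $K'=K$ and $\omega'=\omega$, and we are done.

Otherwise, all the $r_i$ are multiples of one body-fixed unit vector $u$. Since $K'-K$ is symmetric,
$$K'=K+\kappa uu^\top,\qquad\omega'=\omega+\lambda u .$$
Here $\kappa=\operatorname{tr}K'-\operatorname{tr}K$ is constant, so $\dot K'=\omega^\times K'-K'\omega^\times$. The same identity holds with $\omega'$ in place of $\omega$, because $K'$ is body-fixed in the second solution. Subtracting, and using $u^\times u=0$, we get
$$\lambda\,(u^\times K-Ku^\times)=0 .$$
The matrix in parentheses vanishes exactly when $J$ is invariant under rotations about $u$, which is excluded. So $\lambda\equiv0$, and the two rotations coincide. Now $J'-J$ is body-fixed, and (2) shows that $(J'-J)\omega$ is constant. By part 2 of Proposition 4, $J'=J$.

*Part 3.* Divide the window into three parts, and measure time from the start of the current part. With probability one, $y_1$ is a nonzero vector along the contact line. On the first part, the equation $k=l=1$ of (6) is regular by part 3 of Proposition 4. It gives $y_1$ from then on.

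On the second part, the agents also form the network sum of the forces. Let $F(t)$ be its double integral, with $F(0)=\dot F(0)=0$. By (1),
$$z_C(t)=z_C(0)+\int_0^tv_G-v_C(0)\,t-\tfrac12gt^2-F(t)/m .$$
The constancy of $y_1^\top z_C$ is thus a linear equation in $z_C(0)$, $v_C(0)$, $1/m$, and the constant value itself.

A homogeneous solution makes $y_1^\top w$ constant, for some $w=\alpha+\beta t+\mu F$ with $\alpha,\beta\in\mathbb R^3$ and $\mu\in\mathbb R$. Differentiating twice and using $\ddot F=m(\dot v_C-g)$ shows that
$$\mu m\,y_1^\top\dot v_C+(y_1\times w)^\top\dot\omega$$
is Lipschitz. By (14), $\mu=0$ and $w=\lambda y_1$. The factor $\lambda$ is constant because $y_1^\top w$ is. If $\lambda\ne0$, then $y_1$ is affine in $t$ with constant norm, hence constant, contrary to Proposition 4. So $w=0$ and the equation is regular. It gives $m$, and also $z_C$ and $v_C$ from then on.

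On the third part, take $y_2=z_C$, whose derivative $v_G-v_C$ is known. It is independent of $y_1$ because $C$ is off the contact line. Equations (7), (8), and (11), with $\xi_C=(0,1,0)^\top$, now give $\omega$, $z_i$, and $J$, since (E2) holds. Every step has fixed dimension. ∎

## References

[1] A. Franchi, A. Petitti, and A. Rizzo, "Distributed estimation of state and parameters in multi-agent cooperative load manipulation," *IEEE Trans. Control of Network Systems*, vol. 6, no. 2, pp. 690–701, 2019. arXiv:1602.01891.

[2] T. Fan, H. Weng, and T. Murphey, "Decentralized and recursive identification for cooperative manipulation of unknown rigid body with local measurements," arXiv:1709.01555, 2017.

[3] A. Marino and F. Pierri, "A two stage approach for distributed cooperative manipulation of an unknown object without explicit communication and unknown number of robots," *Robotics and Autonomous Systems*, vol. 103, pp. 122–133, 2018.

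[4] P. Budde gen. Dohmann, A. Lederer, M. Dißemond, and S. Hirche, "Distributed Bayesian online learning for cooperative manipulation," arXiv:2104.04342, 2021.

[5] H. Zhang, C. L. Liu, M. L. Elwin, R. A. Freeman, and K. M. Lynch, "Cooperative payload estimation by a team of mocobots," arXiv:2502.04600, 2025.

[6] C. G. Atkeson, C. H. An, and J. M. Hollerbach, "Estimation of inertial parameters of manipulator loads and links," *Int. J. Robotics Research*, vol. 5, no. 3, pp. 101–119, 1986.

[7] P. M. Wensing, G. Niemeyer, and J.-J. E. Slotine, "A geometric characterization of observability in inertial parameter identification," arXiv:1711.03896.

[8] F. Aghili, "Adaptive control of manipulators forming closed kinematic chain with inaccurate kinematic model," *IEEE/ASME Trans. Mechatronics*, vol. 18, 2013.

[9] R. Ortega, A. Bobtsov, A. Pyrkin, and S. Aranovskiy, "A parameter estimation approach to state observation of nonlinear systems," *Systems & Control Letters*, vol. 85, 2015.

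[10] N. Trawny, X. S. Zhou, K. Zhou, and S. I. Roumeliotis, "Interrobot transformations in 3-D," *IEEE Trans. Robotics*, vol. 26, 2010.

[11] Y. Fu, Z. Zhang, G. Zeng, C. Liu, J. Wu, and X. Ren, "Fast estimation of relative transformation based on fusion of odometry and UWB ranging data," arXiv:2405.12577, 2024.

[12] H. J. Sussmann, "Single-input observability of continuous-time systems," *Mathematical Systems Theory*, vol. 12, 1979.

[13] P. Friz and A. Shekhar, "Doob–Meyer for rough paths," *Bull. Inst. Math. Acad. Sinica (N.S.)*, vol. 8, 2013.

[14] J. Johnsen, "Simple proofs of nowhere-differentiability for Weierstrass's function and cases of slow growth," *J. Fourier Analysis and Applications*, vol. 16, 2010.

[15] G. Tel, *Introduction to Distributed Algorithms*, 2nd ed. Cambridge University Press, 2000.
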